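# Online Learning for Uninformed Markov Games: Outlier-Robust Nash-Value Regret and a Best-of-All-Worlds Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic two-player Markov games in which the learner never sees the opponent's actions. Liu et al. (2026a) introduced the empirical Nash-value regret (ENR) for this problem and proved a bound ranging from $\tilde O(\sqrt K)$ to $\tilde O(K^{2/3})$ over $K$ episodes. Liu et al. (2026b) then obtained $\tilde O(H^{3/2}S\sqrt{AK})$ against every opponent. The ENR benchmark is fragile, however: one episode of optimal play by the opponent lowers it to the ordinary Nash value.

We give a parameter-free algorithm that competes, for *every* set $\mathcal N$ of opponent policies, with the value of the game restricted to $\mathcal N$. Its regret is $\tilde O(H^{3/2}S\sqrt{AK}+HS\,C_{\mathcal N})$, where $C_{\mathcal N}$ is the total distance of the opponent's play from $\mathcal N$. The best known ENR bound is the case $C_{\mathcal N}=0$. The same algorithm has external regret $\tilde O(\sqrt K+C^P)$, where $C^P$ measures how much the transitions vary. Against an oblivious opponent, either benchmark may be chosen separately on $m$ intervals, with $\sqrt K$ replaced by $\sqrt{mK}$. This answers the best-of-all-worlds question of Liu et al. (2026a). The main new tool is a stratification of the learner's hypotheses that limits the bias any single episode can cause. Like that of Liu et al. (2026b), our algorithm is not computationally efficient.

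## 1 Introduction

Markov games (Shapley, 1953) model sequential decisions whose outcomes also depend on other agents. When those agents are outside the learner's control, it must explore an unknown game against an arbitrary opponent. If the opponent's actions are visible, the game can be estimated directly (Xie et al., 2020). We study the *uninformed* setting, where they are hidden.

In this setting Tian et al. (2021) showed that sublinear external regret requires exponential dependence on the episode length $H$. They proved $\tilde O(K^{2/3})$ regret against the Nash value instead. Liu et al. (2026a) raised that benchmark by restricting the opponent to the policies it actually played. Their main theorem bounds the resulting ENR by $\tilde O(\min\{\sqrt K+(CK)^{1/3},\sqrt{LK}\})$, where $C$ measures the spread of the opponent's policies and $L$ counts its switches. Liu et al. (2026b) improved this to $\tilde O(\sqrt K)$.

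Although the rate is now settled, the guarantee can still be weak. Suppose the opponent cycles through a family of poor policies with different transitions, and plays optimally in only $\sqrt K$ episodes. Then ENR promises nothing beyond the Nash value. The bounds for changing Markov decision processes (MDPs) of Wei and Luo (2021) and Jin et al. (2023) are linear in $K$. None of these results says that the learner exploits this opponent. This leads to two questions, the second of which was posed by Liu et al. (2026a).

> *1. Can the benchmark ignore outlying episodes, at a cost per episode that does not grow polynomially with $K$?*
>
> *2. Can one algorithm guarantee small ENR together with the dynamic-regret and external-regret rates known for changing MDPs?*

**Contributions.** We answer both questions positively.

- We compete with the value of the game under any restriction of the opponent, chosen in hindsight, and pay additively for play outside that restriction (Corollary 3). In the example above, the regret against the value of the poor family is $\tilde O(\sqrt K)$. The opponent may be adaptive.
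- The same base algorithm gives external regret $\tilde O(\sqrt K+C^P)$ without knowing $C^P$. Jin et al. (2023) proved this rate in expectation against an oblivious adversary. Our bound holds with high probability against an adaptive one.
- With a meta-algorithm, both guarantees hold on all partitions of the episodes at once (Theorem 8). For $m$ intervals, $\sqrt K$ becomes $\sqrt{mK}$ against oblivious opponents and $m\sqrt K$ against adaptive ones. The dynamic-regret rates of Wei and Luo (2021) follow. Neither dependence on $m$ can be improved while keeping $\sqrt K$ at $m=1$.

**Related work.** The closest work is Liu et al. (2026b). As they do, we keep weights on candidate value tables, attach a policy to each table, and score it by reweighted Bellman residuals. In the analysis they outline, the reweighting factors are bounded only by the inverse step size, so a direct perturbation argument charges order $\sqrt K$ per outlier. Our weights come instead from a forecast of the current MDP, chosen by a fixed-point argument in the spirit of defensive forecasting (Vovk et al., 2005) and Appel and Kosoy (2025). The resulting estimator has the doubly robust form of Kallus and Uehara (2020).

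Additive corruption bounds are known when the uncorrupted environment is stationary (Wei et al., 2022) or has fixed transitions (Jin et al., 2023). Here even the uncorrupted transitions are adversarial. Layers played with geometrically decreasing probabilities appear in Lykouris et al. (2018). Our layers partition the hypotheses according to how well they are covered.

Zhang (2026) obtained optimal switching regret for multi-armed bandits against an oblivious adversary without knowing the number of switches; see also Qian and Wei (2026). Our meta-algorithm adapts Zhang's scheme, in which randomized subroutines on dyadic intervals earn credit against a main learner and trigger a doubling of its learning rate. Marinov and Zimmert (2021) showed that such adaptation is impossible against adaptive adversaries.

## 2 Preliminaries

The states form disjoint finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, the last being a single terminal state. The learner has $A$ actions and the opponent has a finite action set $\mathcal B$. The rewards $r(s,a,b)\in[0,1]$ and the transitions $P(\cdot|s,a,b)$ to the next layer are unknown.

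In episode $k\in[K]$, the opponent picks an initial state $s_1^k$ and a Markov policy $\nu^k$, and the learner picks a Markov policy $\mu^k$. The learner sees only states, rewards and its own actions. Its expected return is $V^{\mu^k,\nu^k}(s_1^k)$. An *adaptive* opponent may use everything that happened before episode $k$, but not the random draws that select $\mu^k$. An *oblivious* opponent fixes all $(\nu^k,s_1^k)$ in advance.

**Induced MDPs.** Averaging over $b\sim\nu^k(s)$ gives an MDP $M^k=(r^k,P^k)$. We prepend a layer $\mathcal S_0=\{s_0\}$ with zero reward, from which every action leads to $s_1^k$ in $M^k$. Let $S\ge H+1$ be the number of nonterminal states, including $s_0$. Sums over $s$ range over these states.

For any MDP $M$ on these layers with zero reward at $s_0$, let $q_M^\pi(s)$ be the probability that $\pi$ visits $s$, and let $V_M^\pi$ be its expected return. We write $v_k(\pi)=V^\pi_{M^k}/H\in[0,1]$ and extend $v_k$ linearly to distributions over policies.

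**Restricted Nash values.** A *restriction* $\mathcal N$ assigns a nonempty closed set $\mathcal N(s)\subseteq\Delta(\mathcal B)$ to each nonterminal $s\ne s_0$. Its value is zero at the terminal state and otherwise satisfies
$$V^{\mathcal N}(s)=\max_{\mu\in\Delta([A])}\ \min_{\nu\in\mathcal N(s)}\ \mathbb E_{a\sim\mu,\,b\sim\nu}\big[(r+PV^{\mathcal N})(s,a,b)\big].$$
For $J\subseteq[K]$, let $\mathcal N_J(s)=\{\nu^k(s):k\in J\}$. The regret of Liu et al. (2026a) is
$$\mathrm{ENR}_K=\sum_{k=1}^K\Big(V^{\mathcal N_{[K]}}(s_1^k)-V^{\mu^k,\nu^k}(s_1^k)\Big).$$
The following is immediate by backward induction.

**Fact 1.** *If a single $\nu^k$ is a minimax policy of the unrestricted game at every state, then $V^{\mathcal N_{[K]}}$ is the ordinary Nash value.*

We measure departures from a restriction, and from fixed transitions, by
$$C_{\mathcal N}(J)=\sum_{k\in J}\max_{s\ne s_0}\ \min_{\nu\in \mathrm{Conv}\,\mathcal N(s)}\mathrm{TV}(\nu^k(s),\nu),\qquad C^P(J)=\min_{P^\circ}\sum_{k\in J}\varepsilon_k(P^\circ),$$
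where
$$\varepsilon_k(P^\circ)=\sum_{h=0}^H\max_{s\in\mathcal S_h,\,a}\mathrm{TV}\big(P^k(\cdot|s,a),P^\circ(\cdot|s,a)\big).$$
With a fixed initial state, $2C^P([K])$ is the corruption measure of Jin et al. (2023).

**Other notations.** Let $z_+=\max\{z,0\}$. For a confidence level $\delta\in(0,1)$, let $\iota=\lceil c_0\log(2SAK/\delta)\rceil$ with $c_0$ a large enough absolute constant. The notation $\tilde O$ hides powers of $\iota$. We set
$$d_1=5000\,\iota^2HS^2A,\qquad d_2=SA\,d_1 .$$
We assume $K\ge d_1$, since otherwise the final regret bounds are trivial. $\mathbb E_k$ denotes expectation given the past and the opponent's choice in episode $k$.

## 3 Base Algorithm: Stratified Hedge and Analysis

To evaluate a policy from another policy's trajectories, one divides by visitation probabilities. Here those probabilities depend on the opponent. In an outlying episode it can steer the learner to a state believed to be rare, and so multiply its influence. It cannot, however, change the probability of a draw that the learner makes before the episode starts.

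We therefore split the hypotheses into $\iota$ strata and draw one stratum per episode. The split ensures that any large importance weight comes from the learner's own randomization.

The algorithm has a scale $u\in[1,K]$ and uses
$$\gamma=\frac1{21\iota SAu},\qquad \eta=\frac{\gamma}{32H^2}.$$

**Experts and candidates.** There are two kinds of experts $e$, each containing a deterministic policy $\alpha$.

- A *value expert* is a pair $(\alpha,\Phi)$. The table $\Phi$ maps states to multiples of $1/K$ in $[0,H]$, with $\Phi(s_0)=H$ and $\Phi=0$ at the terminal state. The *candidate* of this expert is $f=\Phi$.
- A *model expert* is a pair $(\alpha,P^\circ)$, where $P^\circ$ is a transition kernel whose entries are multiples of $1/(S^2K)$. Its candidate $f$ is the pair itself.

The initial weights $W_1$ spread mass $1/2$ uniformly over each kind. In a given episode, $\rho$ denotes the normalized weights. Inside $\mathbb E_\rho$, the symbols $\alpha$ and $f$ refer to the random expert. The policy of a candidate is
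$$\pi_f(a|s)=\rho(\alpha(s)=a\mid f).$$

**Strata.** Each candidate starts the episode with an unassigned share $\sigma_f=1$. Stratum $i$ consists of a forecast MDP $M=(\hat r,\hat P)$, a Markov policy $\pi$, and shares $\theta_f\in[0,\sigma_f]$. For each model candidate it also has tests $\psi_f(s),\psi'_f(s,a,s')\in[0,1]$. These determine
$$q_f=q_M^{\pi_f},\qquad p=\mathbb E_\rho\theta_f,\qquad \bar q(s,a)=\mathbb E_\rho[\theta_fq_f(s)\pi_f(a|s)],\qquad \bar q(s)=\sum_a\bar q(s,a),$$
$$\omega_f(s)=\frac{\theta_fq_f(s)}{\bar q(s)+\gamma},\qquad \omega_f(s,a)=\frac{\theta_fq_f(s)}{\bar q(s,a)+\gamma}.$$

**Scores.** Each candidate has an offset $b_f$ and gives a score $z_f(o)$ to a step $o=(s,a,r,s')$. For $f=\Phi$,
$$b_f=H,\qquad z_f(o)=r+\Phi(s')-\Phi(s).$$
For $f=(\alpha,P^\circ)$,
$$b_f=2H\sum_sq_f(s)\psi_f(s),$$
$$z_f(o)=r+H\Big(\psi_f'(s,a,s')-\sum_{s''}\hat P(s''|s,a)\psi'_f(s,a,s'')\Big)-2H\psi_f(s).$$
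The tests will be Scheffé tests (Devroye and Lugosi, 2001) between $P^\circ$ and the forecast. In both cases $|z_f|\le3H$ and $0\le b_f\le4H^2$, and
$$b_f+\mathbb E_{M,\pi_f}\sum_{h=0}^Hz_f(o_h)=V_M^{\pi_f}.\tag{1}$$
Using implicit exploration (Neu, 2015), define
$$Z_e(o)=3H\omega_f(s)-\mathbb 1\{a=\alpha(s)\}\,\omega_f(s,a)\,\big(3H-z_f(o)\big).$$
Finally, define a function of the trajectory,
$$\Psi=\sum_{h=0}^H\Big(\mathbb E_\rho Z_e(o_h)-r_h+\frac{12H\gamma}{\bar q(s_h,a_h)+\gamma}\Big).$$

**Fixed point.** Stratum $i$ is chosen to satisfy four conditions.

- **(F1)** $\displaystyle\theta_f=\sigma_f\Big/\Big(1+\frac{2^{-i}}S\sum_s\frac{q_f(s)}{\bar q(s)+\gamma}\Big)$ for all $f$.
- **(F2)** $\bar q(s)\pi(a|s)=\bar q(s,a)$ for all $s,a$.
- **(F3)** For each $f=(\alpha,P^\circ)$, among $[0,1]$-valued functions, $\psi_f$ maximizes $\sum_s\psi(s)\big(\theta_fq_f(s)-p\,q^\pi_{P^\circ}(s)\omega_f(s)\big)$ and $\psi'_f$ maximizes $\langle\psi',P^\circ-\hat P\rangle$.
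- **(F4)** With the function $\Psi$ held fixed, $\mathbb E_{M',\pi}\Psi\le\mathbb E_{M,\pi}\Psi$ for every MDP $M'$.

Condition (F1) passes poorly covered candidates on to later strata. We mark the quantities of stratum $i$ by a superscript when needed.

> **Algorithm 1: Stratified Hedge with scale $u$.** In each episode $k$:
>
> 1. Set $\sigma_f=1$ for all $f$. For $i=1,\dots,\iota$, find a stratum satisfying (F1)–(F4) and set $\sigma_f\leftarrow\sigma_f-\theta^i_f$.
> 2. Propose the distribution $\bar\pi^k$ that draws stratum $i$ with probability $p^i$ and plays $\pi^i$. With the remaining probability it plays a fixed policy.
> 3. If the proposal is executed and reported, with drawn stratum $i^*$, set
> $$G_e^k=H\sigma_f+\sum_i\theta_f^ib_f^i+\sum_{h=0}^HZ^{i^*}_e(o_h)-\sum_{h=0}^Hr_h .$$
> The $Z$ terms are zero if no stratum was drawn. If there is no report, set $G^k_e=0$.
> 4. Set $\widetilde W_k(e)=W_k(e)/(1-\eta G_e^k)$ and $W_{k+1}(e)=\widetilde W_k(e)+\frac1KW_1(e)\sum_{e'}\widetilde W_k(e')$.

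The last step is a fixed-share update (Herbster and Warmuth, 1998).

### 3.1 Main Results for Stratified Hedge

A *value benchmark* is a pair $(\mu,\Phi)$, with $\mu$ any Markov policy and $\Phi$ a table as above. It has complexity $d_1$ and payoff
$$\beta_k=\frac1H\Big(\Phi(s_1^k)-2\iota S\max_{s\ne s_0}\big(\Phi(s)-\mathbb E_{a\sim\mu(s)}(r^k+P^k\Phi)(s,a)\big)_+\Big).$$
A *model benchmark* is a model expert $(\alpha,P^\circ)$. It has complexity $d_2$ and payoff
$$\beta_k=v_k(\alpha)-9\iota S\,\varepsilon_k(P^\circ).$$
In both cases $\beta_k\le1$. A *schedule* partitions the episodes into intervals and assigns a benchmark to each. Its complexity $D$ is the sum of their complexities.

**Theorem 2.** *Suppose that in each episode, given the past and the opponent's choice, the proposal is executed and reported with a fixed probability $x\in(0,1]$. Against any adaptive opponent, with probability at least $1-2e^{-\iota}$, every $n\le K$ and every schedule on $[n]$ satisfy*
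$$\sum_{k=1}^n\big(\beta_k-v_k(\bar\pi^k)\big)\le\frac nu+\frac{uD}x .$$

**Corollary 3 (Outlier-robust Nash-value regret).** *Take $x=1$ and $u=\sqrt{K/d_1}$. Against any adaptive opponent, with probability at least $1-\delta$, every restriction $\mathcal N$ satisfies*
$$\sum_{k=1}^K\Big(V^{\mathcal N}(s_1^k)-V^{\mu^k,\nu^k}(s_1^k)\Big)\le\tilde O\Big(H^{3/2}S\sqrt{AK}+HS\,C_{\mathcal N}([K])\Big).$$
*In particular, any $n<K$ episodes may be deleted from the definition of the empirical Nash value at cost $\tilde O(HSn)$.*

*Proof.* Let $\mu$ attain the maxima defining $V^{\mathcal N}$. On $s\ne s_0$, let $\Phi$ be $V^{\mathcal N}$ rounded down to the grid. For $\nu\in\mathrm{Conv}\,\mathcal N(s)$ we have $\mathbb E_{\mu,\nu}[r+P\Phi]\ge\Phi(s)-1/K$. Since $r+P\Phi\in[0,H]$, replacing $\nu$ by $\nu^k(s)$ loses at most $H\,\mathrm{TV}(\nu,\nu^k(s))$. Hence, for every interval $J$,
$$H\sum_{k\in J}\beta_k\ge\sum_{k\in J}V^{\mathcal N}(s_1^k)-2\iota HS\,C_{\mathcal N}(J)-3\iota S|J|/K.\tag{2}$$
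Apply Theorem 2 with $D=d_1$. Azuma's inequality replaces $v_k(\bar\pi^k)$ by $v_k(\mu^k)$ at total cost $O(\sqrt{K\iota})$. ∎

### 3.2 Proof of Theorem 2

**Lemma 4.** *A stratum satisfying (F1)–(F4) always exists.*

*Proof.* The tuples $(M,\pi,\theta,\psi,\psi')$ form a compact convex set. All derived quantities are continuous on it, because $\gamma>0$. We map a tuple to a set of tuples as follows.

The new shares are given by the right side of (F1). The new policy is any solution of (F2) for the current $\bar q$. The new tests are any maximizers in (F3).

For the new MDP, note that $\Psi$ is a sum of one-step terms. Each is affine in $r_h$, with a slope that depends only on $(s_h,a_h)$. So $\max_{M'}\mathbb E_{M',\pi}\Psi$ is solved by backward induction, which at each $(s,a)$ maximizes an affine function of $(r'(s,a),P'(\cdot|s,a))$. The coefficients of these functions are continuous in the tuple. The new MDP is any $M'$ attaining all these maxima.

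This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. ∎

The next lemma is the source of the robustness. After its proof, $\sigma_f$ always denotes the share left after the last stratum.

**Lemma 5.** *The final shares satisfy $\mathbb E_\rho\sigma_f\le2^{-\iota}$. Moreover, $p^i\sum_s\omega^i_f(s)\le2S$ for every $i$ and $f$.*

*Proof.* In stratum $i$, (F1) can be rewritten as
$$\sigma_f-\theta_f=\frac{2^{-i}}S\sum_s\omega_f(s).$$
We have $\mathbb E_\rho\omega_f(s)=\bar q(s)/(\bar q(s)+\gamma)\le1$. So the average share left after stratum $i$ is at most $2^{-i}$, and consequently $p^i\le2^{1-i}$ for all $i$. Since $\sigma_f-\theta_f\le1$, the same identity gives $\sum_s\omega_f(s)\le2^iS$. ∎

Let $\bar G_e^k$ be the conditional expectation of $G_e^k$ given a report, so that $\mathbb E_kG_e^k=x\bar G_e^k$.

**Lemma 6.** *For a model benchmark $e$, we have $\bar G^k_e\ge H(\beta_k-v_k(\bar\pi^k))$. For a value benchmark $(\mu,\Phi)$, the same lower bound holds for the average of $\bar G^k_{(\alpha,\Phi)}$ over $\alpha(s)\sim\mu(s)$.*

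*Proof.* Let $\bar z_f(s,a)$ be the mean of $z_f$ given $(s,a)$ in $M^k$. By (F2), $\pi(a|s)\omega_f(s,a)\le\omega_f(s)$. Since $3H-z_f\ge0$, the mean of $Z_e$ at a visit to $s$ is at least $\omega_f(s)\bar z_f(s,\alpha(s))$. Therefore
$$\bar G_e^k+Hv_k(\bar\pi^k)\ge H\sigma_f+\sum_i\Big(\theta_f^ib_f^i+\sum_sy^i(s)\,\bar z^i_f(s,\alpha(s))\Big),\tag{3}$$
where $y^i(s)=p^iq^{\pi^i}_{M^k}(s)\omega_f^i(s)\ge0$. By Lemma 5, $\sum_sy^i(s)\le2S$.

*Value benchmarks.* Here $H\sigma_f+\sum_i\theta^i_fb^i_f=H$. At $s_0$ the score is $\Phi(s_1^k)-H\le0$, and $\sum_iy^i(s_0)\le\sum_i\theta^i_f\le1$. Together these terms contribute at least $\Phi(s_1^k)$.

The weights $y^i$ depend on $\Phi$ but not on $\alpha$. Averaging over $\alpha$ therefore turns the score at $s\neq s_0$ into $\mathbb E_{a\sim\mu(s)}(r^k+P^k\Phi)(s,a)-\Phi(s)$. The total weight is at most $2\iota S$, so the averaged right side of (3) is at least $H\beta_k$.

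*Model benchmarks.* Fix a stratum and write $\varepsilon=\varepsilon_k(P^\circ)$. Replacing $P^k$ by $P^\circ$ changes each visitation probability by at most $\varepsilon$, and each $\bar z_f$ by at most $H\varepsilon$. By Lemma 5, the stratum's term in (3) changes by at most $2S(3H\varepsilon+H\varepsilon)=8HS\varepsilon$.

After the replacement, the weights are $y^\circ(s)=p\,q^\pi_{P^\circ}(s)\omega_f(s)$. By (F3), the mean score at $(s,\alpha(s))$ is $F(s)-2H\psi_f(s)$, where
$$F(s)=r^k(s,\alpha(s))+H\,\mathrm{TV}\big(P^\circ(\cdot|s,\alpha(s)),\hat P(\cdot|s,\alpha(s))\big)\in[0,2H].$$
Using (F3) again, the stratum's term equals
$$\sum_s\Big(y^\circ(s)F(s)+2H\big(\theta_fq_f(s)-y^\circ(s)\big)_+\Big)\ \ge\ \theta_f\sum_sq_f(s)F(s).$$
The simulation lemma, applied twice, gives
$$\sum_sq_f(s)F(s)\ge V^\alpha_{(r^k,P^\circ)}\ge V^\alpha_{M^k}-H\varepsilon .$$
Sum over the strata and use $H\ge V^\alpha_{M^k}$ for the leftover share. The right side of (3) is then at least $V^\alpha_{M^k}-9\iota HS\varepsilon=H\beta_k$. ∎

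**Lemma 7.** $\mathbb E_k\,\mathbb E_\rho\big[G_e^k+2\eta(G^k_e)^2\big]\le xH/u$.

*Proof.* Condition on a report. We use repeatedly that, under $\mathbb E_\rho$, the factor $\mathbb 1\{\alpha(s)=a\}$ may be replaced by $\pi_f(a|s)$ whenever it multiplies a function of $f$.

The quantity $Z_e$ is a difference of two nonnegative terms, and $\theta_fq_f(s)\le1$. Hence
$$\mathbb E_\rho Z_e(o)^2\le\frac{9H^2}{\bar q(s)+\gamma}+\frac{36H^2}{\bar q(s,a)+\gamma}\le\frac{45H^2}{\bar q(s,a)+\gamma}.$$
The part of $G_e^k$ not involving $Z_e$ has absolute value at most $4H^2$. By Cauchy–Schwarz and the choice of $\eta$,
$$2\eta\,\mathbb E_\rho (G^k_e)^2\le2\gamma H^2+\sum_{h=0}^H\frac{12H\gamma}{\bar q^{\,i^*}(s_h,a_h)+\gamma},$$
where the sum is absent if no stratum was drawn. By Lemma 5, the expectation given a report is at most
$$H2^{-\iota}+2\gamma H^2+\sum_i\Big(\mathbb E_\rho[\theta^i_fb^i_f]+p^i\,\mathbb E_{M^k,\pi^i}\Psi^i\Big).\tag{4}$$

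Fix a stratum. By (F4), replacing $M^k$ by the forecast $M$ can only increase its term. The measure $\bar q/p$ is a mixture of occupancy measures in $M$. By (F2) it is the occupancy measure of $\pi$, and so $pV_M^\pi=\mathbb E_\rho[\theta_fV_M^{\pi_f}]$.

Let $\hat z_f(s,a)$ be the mean score in $M$. Since $0\le 3H-\hat z_f\le6H$,
$$p\,\mathbb E_{M,\pi}\sum_hZ_e(o_h)\le\sum_s\theta_fq_f(s)\Big(\hat z_f(s,\alpha(s))+\frac{6H\gamma}{\bar q(s,\alpha(s))+\gamma}\Big).$$
Add $\theta_fb_f$, average over $\rho$, and apply (1). The result is at most $pV^\pi_M+6HSA\gamma$. The other two parts of $\Psi$ contribute $-pV_M^\pi$ and at most $12HSA\gamma$.

Each stratum therefore adds at most $18HSA\gamma$ to (4). Since $2^{-\iota}\le\gamma$ and $H\le S$, the total is at most $21\iota HSA\gamma=H/u$. ∎

**Putting together.** We have $|Z_e|\le6H/\gamma$, so $|G^k_e|\le16H^2/\gamma$ and $\eta|G_e^k|\le1/2$. For $|z|\le1/2$, we have $1/(1-z)\le1+z+2z^2$. By Lemma 7, the total weight $\|W_k\|_1$ grows in conditional expectation by a factor of at most $(1+1/K)e^{\eta xH/u}$. By Ville's inequality, with probability at least $1-e^{-\iota}$, for all $n\le K$,
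$$\log\|W_{n+1}\|_1\le1+\iota+\eta xHn/u.\tag{5}$$

For each expert and each starting episode, the product $\prod_k(1-\eta G^k_e)\exp(\eta x\bar G^k_e)$ is a nonnegative supermartingale. Apply Ville's inequality with failure probability $e^{-\iota}W_1(e)/K$ and take a union bound. With probability at least $1-e^{-\iota}$, for all experts $e$ and intervals $J$,
$$\eta x\sum_{k\in J}\bar G_e^k\le\sum_{k\in J}\log\frac1{1-\eta G_e^k}+\log\frac K{W_1(e)}+\iota.\tag{6}$$

For any partition of $[n]$ into intervals $J_j$ and any experts $e_j$, the fixed-share update gives
$$\log\|W_{n+1}\|_1\ge\sum_j\Big(\sum_{k\in J_j}\log\frac1{1-\eta G^k_{e_j}}-\log\frac K{W_1(e_j)}\Big).\tag{7}$$

Counting experts gives $\log(K/W_1(e))\le2\iota N_e$, where $N_e=S$ for value experts and $N_e=S^2A$ for model experts. Combining (5)–(7),
$$\frac1H\sum_j\sum_{k\in J_j}\bar G^k_{e_j}\le\frac nu+\frac{7\iota\sum_jN_{e_j}}{\eta Hx}\le\frac nu+\frac{uD}x .$$
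The last step uses $1/(\eta H)=672\,\iota HSAu$. This holds for all choices of the policies $\alpha$ simultaneously. We may therefore average over $\alpha$ on each interval that carries a value benchmark, and Lemma 6 finishes the proof. ∎

## 4 Adapting to an Unknown Partition: A Meta-Algorithm

The best scale $u$ in Theorem 2 depends on the number of intervals in the schedule. We now remove the need to know it.

### 4.1 Algorithm and Main Results

Let $\Lambda=16\iota^2$, $Q=70\iota^4$ and $R_1=\sqrt{d_1K}$. The algorithm runs in epochs with allowances $R=R_1,2R_1,4R_1,\dots$.

A *challenger* of an epoch is a triple $(d,u,I)$. Here $d\in\{d_1,d_2\}$, $u\in[1,K]$ is a power of two, and $I\subseteq[K]$ is a dyadic interval starting no earlier than the epoch. We require
$$du\le|I|\le\min\{du^2,Ru\}.\tag{8}$$
For such a triple put
$$g=du,\qquad x=\frac{|I|}{du^2}\in[1/u,1],\qquad \lambda(Y)=x+\min\{Y_+/g,\,1\}.$$

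> **Algorithm 2: Adaptive Stratified Hedge.** In the epoch with allowance $R$:
>
> 1. Start a *main* copy of Algorithm 1 with scale $K/R$.
> 2. Activate each challenger independently with probability $\min\{1,uR/K\}$. An active challenger runs its own copy of Algorithm 1 on $I$, with scale $xu$. It keeps an account $Y$, initially zero. It is *live* during $I$, but stops for good once $Y\le-13\iota^2xg$.
> 3. In each episode choose one of the following disjoint options, where $y$ denotes the observed return divided by $H$.
>    - With probability $1/2$, execute the main proposal and report to the main copy.
>    - For each live challenger, with probability $\lambda(Y)/\Lambda$, execute its proposal. Report to it with conditional probability $x/\lambda(Y)$, then add $y$ to $Y$.
>    - For each live challenger, with probability $\lambda(Y)/\Lambda$, execute the main proposal and subtract $y$ from $Y$.
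>    - Otherwise execute the main proposal.
> 4. End the epoch when the sum of all its accounts reaches $4QR$.

At most $2\iota^2$ challengers are live at once and $\lambda\le2$, so the probabilities sum to at most one.

**High-level ideas.** The accounts measure how much the learner earns beyond the main copy. A challenger risks little, and it is played more often as its account grows. Suppose the main copy falls far behind some schedule. An oblivious opponent cannot avoid the randomly activated challengers, so they earn $4QR$. These earnings pay for moving to a main copy that adapts faster.

**Theorem 8.** *Let $\kappa(m)=\sqrt m$ if the opponent is oblivious, and $\kappa(m)=m$ if it is adaptive. With probability at least $1-\delta$, Algorithm 2 satisfies the following simultaneously for all $m$, all partitions of $[K]$ into intervals $J_1,\dots,J_m$, all restrictions $\mathcal N_j$ and all Markov policies $\pi_j$:*
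$$\sum_{j=1}^m\sum_{k\in J_j}\Big(V^{\mathcal N_j}-V^{\mu^k,\nu^k}\Big)(s_1^k)\le\tilde O\Big(\kappa(m)H^{3/2}S\sqrt{AK}+HS\sum_jC_{\mathcal N_j}(J_j)\Big),\tag{9}$$
$$\sum_{j=1}^m\sum_{k\in J_j}\Big(V^{\pi_j,\nu^k}-V^{\mu^k,\nu^k}\Big)(s_1^k)\le\tilde O\Big(\kappa(m)H^{3/2}S^2A^{3/2}\sqrt{K}+HS\sum_jC^P(J_j)\Big).\tag{10}$$

The proof is in Appendix A. To state its consequences, let $L=1+\sum_{k<K}\mathbb 1\{\nu^k\ne\nu^{k+1}\}$ and
$$\Delta=\sum_{k<K}\sum_{h=1}^H\max_{s\in\mathcal S_h,\,a}\Big(|r^k-r^{k+1}|(s,a)+H\,\mathrm{TV}\big(P^k(\cdot|s,a),P^{k+1}(\cdot|s,a)\big)\Big).$$

**Corollary 9 (Best of all worlds).** *Let $B=H^{3/2}S\sqrt A$. With probability at least $1-\delta$, Algorithm 2 guarantees:*

1. *against any opponent, $\mathrm{ENR}_K\le\tilde O(B\sqrt K)$, and more generally the bound of Corollary 3;*
2. *against any opponent, external regret $\tilde O\big(SAB\sqrt K+HS\,C^P([K])\big)$;*
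3. *against an oblivious opponent, dynamic regret*
$$\sum_k\Big(\max_\pi V^{\pi,\nu^k}-V^{\mu^k,\nu^k}\Big)(s_1^k)\le\tilde O\Big(\min\big\{B\sqrt{LK},\ B\sqrt K+B^{2/3}\Delta^{1/3}K^{2/3}\big\}\Big).$$

Thus the ENR bound of Liu et al. (2026a) becomes $\sqrt K$ for an outlier-robust benchmark, and for oblivious opponents their $\sqrt{LK}$ rate holds for dynamic regret.

These comparisons concern $K$ and the non-stationarity measures. Our factor $B$ equals that of Liu et al. (2026b), but the specialized algorithms of Liu et al. (2026a), Wei and Luo (2021) and Jin et al. (2023) have smaller powers of $S$ in their leading terms. We also follow Liu et al. (2026a) in hiding the learner's current random draws, whereas Liu et al. (2026b) let the opponent see $\mu^k$.

The rates in (9) cannot be improved. A term linear in $C_{\mathcal N}$ is needed because outlying episodes may yield no reward. The term $\sqrt{mK}$ is needed already for $H=1$, by concatenating $m$ independent hard bandit instances (Auer et al., 2002). For adaptive opponents we have the following analogue of the lower bound of Marinov and Zimmert (2021). Let $\mathrm{ENR}^{(m)}_K$ be the maximum of the left side of (9) over partitions into at most $m$ intervals, with $\mathcal N_j=\mathcal N_{J_j}$.

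**Proposition 10.** *There is a game with $H=1$ and $A=3$ with the following property. Suppose a learner has $\mathbb E[\mathrm{ENR}_K]\le R$ against every fixed opponent policy, where $R>0$. Then for each $m\ge6$, some adaptive opponent forces*
$$\mathbb E\big[\mathrm{ENR}_K^{(m)}\big]\ge\tfrac3{16}\min\big\{K,\lfloor mK/(64R)\rfloor\big\}.$$

For $R=\tilde O(\sqrt K)$, this is $\tilde\Omega(\min\{K,m\sqrt K\})$. Corollary 9 and Proposition 10 are proved in Appendix B.

## 5 Conclusion and Open Problems

The $\sqrt K$ rate in uninformed Markov games holds for a benchmark that may ignore outliers at an additive cost. The same algorithm attains the external-regret and dynamic-regret rates known for changing MDPs. Two questions are left open by our analysis.

- **Can these guarantees be obtained in polynomial time?** Algorithm 1 uses exponentially many experts and solves fixed-point problems.
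- **Is the cost $HS$ per outlier necessary?** The factor $H$ is unavoidable. The factor $S$ comes from Lemma 5, and we have no matching lower bound.

## Appendix A. Regret Bound of Adaptive Stratified Hedge

### A.1 Notations and Concentration

An epoch reaches its threshold only if $4QR\le K$. Hence $R\le K$ throughout, and there are at most $\iota$ epochs. We analyze each epoch conditionally on its past, and as if it continued until episode $K$. The real run agrees with this continuation until the epoch ends. Let $\bar v_k$ denote $v_k$ of the main proposal.

We use a standard form of Freedman's inequality, which follows from $e^z\le1+z+z^2$ on $[-1,1]$ and Ville's inequality. If $X_k$ are adapted and $|X_k|\le b$, then with probability at least $1-e^{-\iota}$, for all $t$,
$$\sum_{k\le t}(X_k-\mathbb E_kX_k)\le\frac1b\sum_{k\le t}\mathbb E_kX_k^2+b\iota.\tag{11}$$
In particular, for independent $X_j\in[0,b]$, each of the bounds
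$$\tfrac12\sum_j\mathbb EX_j-2b\iota\ \le\ \sum_jX_j\ \le\ 2\sum_j\mathbb EX_j+b\iota\tag{12}$$
holds with probability at least $1-e^{-\iota}$.

The proof uses $O(K^3)$ events, each failing with probability $O(e^{-\iota})$. They include the event of Theorem 2 for every copy of Algorithm 1. All of them hold together with probability at least $1-\delta$, and the statements below are made on this event.

### A.2 Supporting Lemmas

**Lemma 11.** *At all times, the negative parts of the accounts of an epoch sum to at most $QR$.*

*Proof.* We have $xg=|I|/u\ge1$, and an account moves by at most one per episode. So every account is at least $-14\iota^2|I|/u$. There are at most $2\iota^2$ choices of $(d,u,|I|)$. For each, the sum of $|I|/u$ over active challengers has mean at most $(K/u)(uR/K)=R$. Every term is at most $R$ by (8). By (12), the overall sum is at most $5\iota^2R$. ∎

**Lemma 12.** *Consider an active challenger $(d,u,I)$ and a benchmark of complexity $d$, and put $a_k=\beta_k-\bar v_k$. Suppose that $\sum_{k\in I}a_k\ge3\iota\Lambda g$, and that the sum over every prefix of $I$ exceeds $-12\iota^2\Lambda g$. Then the challenger's account is at least $g$ at the end of $I$.*

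*Proof.* Let $v'_k$ be the value of the challenger's proposal. While live, it receives a report with probability $x/\Lambda$. By Theorem 2, on every prefix of its life,
$$\sum(\beta_k-v'_k)\le\frac{|I|}{xu}+\Lambda ud\le2\Lambda g.\tag{13}$$

Let $\xi$ be the change of $Y$ in an episode, and let $\lambda=\lambda(Y)$. Then $|\xi|\le1$, $\mathbb E_k\xi=\lambda(v_k'-\bar v_k)/\Lambda$ and $\mathbb E_k\xi^2\le2\lambda/\Lambda$.

Define $\varphi(Y)=\Lambda\int_0^Ydz/\lambda(z)$. The function $\lambda(\cdot)$ is $(1/g)$-Lipschitz and at least $x$, so
$$\varphi(Y+\xi)-\varphi(Y)\ge\Lambda\zeta,\qquad\zeta=\frac1\lambda\Big(\xi-\frac{\xi^2}{xg}\Big).$$
Since $xg\ge1$ and $x\ge1/u$,
$$|\zeta|\le2u,\qquad \mathbb E_k\zeta^2\le\frac8{\Lambda x},\qquad\Lambda\,\mathbb E_k\zeta\ge v_k'-\bar v_k-\frac2{xg}.$$
Apply (11) to $-\zeta$ with $b=2u$, using $|I|/x=gu$ and $u\iota\le g$. On every prefix of the challenger's life, this gives $\varphi(Y)\ge\sum(v'_k-\bar v_k)-3\Lambda g$. Together with (13),
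$$\sum a_k\le\varphi(Y)+5\Lambda g.$$

If the account ever reached $-13\iota^2xg$, then $\varphi(Y)\le-13\iota^2\Lambda g$, contradicting the hypothesis on prefixes. So the challenger is live throughout $I$, and at the end $\varphi(Y)\ge2\iota\Lambda g$. On the other hand,
$$\varphi(Y)\le\Lambda g\log(1+1/x)+\Lambda Y_+\le\iota\Lambda g+\Lambda Y_+.$$
Hence $Y\ge g$. ∎

Now fix a schedule on $[K]$, with intervals $J_j$, complexities $d^{(j)}$ and total complexity $D$. Put $a_k=\beta_k-\bar v_k\le1$ and
$$\Gamma=\sqrt{DK}+\frac K{R_1}\max_jd^{(j)},\qquad\Theta=144\,\iota^2\Lambda Q\,\Gamma .$$

**Lemma 13.** *Let the opponent be oblivious and the schedule be fixed in advance. In an epoch with $R\le\Gamma$, the sum of $a_k$ over the epoch is at most $\Theta+1$.*

*Proof.* In the continued epoch, let $\tau$ be the first time that the running sum of $a_k$ reaches $\Theta$. If there is no such time, we are done. Otherwise it suffices to show that the accounts total at least $4QR$ at time $\tau$, since the real epoch has then ended by $\tau$.

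*Independence.* The main copy receives a report with probability $1/2$ whatever the challengers do, and the MDPs $M^k$ are fixed. Its state is therefore a Markov chain whose law does not depend on the activations. So the sequence $(a_k)$ is independent of the activations. We select challengers using this sequence only.

*Selection.* Let $U_j\ge0$ be the largest sum of $a_k$ over a possibly empty subinterval of $J_j$ lying between the start of the epoch and $\tau$. Then $\sum_jU_j\ge\Theta$. Call $j$ *large* if
$$U_j\ge12\iota^2\Lambda\Big(\sqrt{d^{(j)}|J_j|}+d^{(j)}|J_j|/R\Big).$$
By Cauchy–Schwarz, the other indices contribute at most $12\iota^2\Lambda\Gamma$ to $\sum_jU_j$.

For each large $j$, choose $u_j\in2^{\mathbb Z}$ so that $g_j=d^{(j)}u_j$ satisfies
$$6\iota^2\Lambda g_j\le U_j<12\iota^2\Lambda g_j .$$
Then $\sum_{j\text{ large}}g_j\ge11Q\Gamma$.

In a maximizing subinterval, every prefix sum lies in $[0,U_j]$, so every subinterval of it has sum at least $-U_j$. The maximizing subinterval is a disjoint union of at most $2\iota$ dyadic intervals. One of them, $I_j$, has sum at least $U_j/(2\iota)\ge3\iota\Lambda g_j$.

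Since $a_k\le1$, we have $|I_j|\ge g_j$. Largeness gives $|I_j|\le d^{(j)}u_j^2$ and $|I_j|\le Ru_j$. Thus (8) holds, which also forces $1\le u_j\le K$. So $(d^{(j)},u_j,I_j)$ is a challenger. By Lemma 12, if it is active then its account at time $\tau$ is at least $g_j$.

*Earnings.* This challenger is active with probability $\min\{1,g_jR/(d^{(j)}K)\}$. If that probability is one, let $X_j=g_j$. Otherwise let $X_j=\min\{g_j,R\}\,\mathbb 1\{\text{active}\}$. With $\epsilon=R/\Gamma\le1$, we claim that
$$\mathbb EX_j\ge\epsilon g_j-\epsilon^2d^{(j)}K/R.$$
This is clear when the activation probability is one. Otherwise there are two cases.

- If $g_j>R$, then $\mathbb EX_j=g_jR^2/(d^{(j)}K)\ge\epsilon g_j$, because $d^{(j)}K/R\le\Gamma$.
- If $g_j\le R$, then $\mathbb EX_j=g_j^2R/(d^{(j)}K)$, and the claim follows from the AM–GM inequality.

Summing and using $DK\le\Gamma^2$ gives $\sum_j\mathbb EX_j\ge11QR-R$. Given $(a_k)$, the nonconstant $X_j$ are independent and lie in $[0,R]$. By (12), $\sum_jX_j\ge5QR$. By Lemma 11, the accounts total at least $4QR$. ∎

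### A.3 Proof of Theorem 8

Index the epochs by $\ell$. Let $R_\ell$ be the allowance, $T_\ell$ the sum of $a_k$ over the epoch, and $Y_\ell$ the final total of its accounts.

In each episode, the expected change of the accounts equals $\mathbb E_k[v_k(\mu^k)]-\bar v_k$. By Azuma's inequality, for all schedules,
$$\sum_k\big(\beta_k-v_k(\mu^k)\big)\le\sum_\ell(T_\ell-Y_\ell)+O(\sqrt{K\iota}).$$
Every epoch but the last has $Y_\ell\ge4QR_\ell$, and the last has $Y_\ell\ge-QR_\ell$. Also $\sum_\ell R_\ell=R_1+2\sum_{\ell\text{ not last}}R_\ell$. Therefore $\sum_\ell(R_\ell-Y_\ell)\le2QR_1$, and
$$\sum_k\big(\beta_k-v_k(\mu^k)\big)\le\sum_\ell(T_\ell-R_\ell)+\tilde O(R_1).\tag{14}$$
Theorem 2, applied to the main copy with $x=1/2$, gives
$$T_\ell-R_\ell\le2DK/R_\ell.\tag{15}$$

*Adaptive opponents.* By (15), the right side of (14) is at most $4DK/R_1+\tilde O(R_1)$ for all schedules. This is $\tilde O(m\sqrt{d_1K})$ for $m$ value benchmarks, and $\tilde O(mSA\sqrt{d_1K})$ for $m$ model benchmarks.

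*Oblivious opponents.* For each $m\le K$ and each of the two kinds of benchmark, fix in advance a schedule with $m$ intervals of that kind maximizing $\sum_k\beta_k$. It suffices to bound (14) for these $2K$ schedules.

Epochs with $R_\ell\le\Gamma$ contribute at most $\Theta+1$ each, by Lemma 13. The others contribute at most $2\Gamma$ each, by (15). Since $R_1\le\Gamma$, the right side of (14) is $\tilde O(\Gamma)$. This is $\tilde O(\sqrt{md_1K})$ for value benchmarks, and $\tilde O(SA\sqrt{md_1K})$ for model benchmarks.

*Choice of benchmarks.* Multiplying by $H$ and applying (2) on each interval proves (9).

For (10), the sum $\sum_{k\in J_j}v_k(\pi)$ is affine in each $\pi(\cdot|s)$, so a deterministic policy $\alpha_j$ maximizes it. Round the kernel attaining $C^P(J_j)$ to the grid. This changes each row by at most $1/(SK)$ in total variation, and each $\varepsilon_k$ by at most $1/K$. The resulting model benchmark satisfies
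$$\sum_{k\in J_j}\beta_k\ge\sum_{k\in J_j}v_k(\pi_j)-9\iota S\big(C^P(J_j)+|J_j|/K\big).$$
Summing over $j$ and multiplying by $H$ proves (10). ∎

## Appendix B. Dynamic Regret and the Lower Bound

### B.1 Proof of Corollary 9

The first two claims are (9) and (10) with $m=1$, noting that $C_{\mathcal N_J}(J)=0$ for every $J$. For the bound $B\sqrt{LK}$, cut at the policy switches and take $\mathcal N_j=\mathcal N_{J_j}$. Each restriction is then a single policy, and its value is the best-response value.

For the bound in $\Delta$, fix $m$ and greedily form maximal intervals with internal variation at most $\Delta/m$. Each cut accounts for more than $\Delta/m$ of the total variation, so there are at most $m$ intervals.

Let $J$ be one of them, let $k\in J$, and let $V^\dagger$ be the optimal value function of $M^k$. If $a$ is optimal in $M^k$ at $s\in\mathcal S_h$, then every $k'\in J$ satisfies
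$$(r^{k'}+P^{k'}V^\dagger)(s,a)\ge V^\dagger(s)-\Delta_h(J),$$
where $\Delta_h(J)$ is the variation of layer $h$ inside $J$. Backward induction gives $V^{\mathcal N_J}\ge V^\dagger-\Delta/m$.

By (9), the dynamic regret is at most $\tilde O(B\sqrt{mK})+K\Delta/m$. Take $m=\max\{1,\lceil(\Delta\sqrt K/B)^{2/3}\rceil\}$. ∎

### B.2 Proof of Proposition 10

Let the learner's actions be $\{0,1,2\}$ and let $\mathcal B=\{1,2\}$. Action $0$ pays $3/4$. A *risky* action $a\in\{1,2\}$ pays $\mathbb 1\{a=b\}$. Against the uniform policy each risky action costs $1/4$ in expectation, so the learner takes at most $4R$ of them in expectation.

Let $w=\min\{K,\lfloor mK/(64R)\rfloor\}$, and assume $w\ge1$, as otherwise the uniform opponent proves the claim. Among $\lfloor K/w\rfloor$ disjoint windows of length $w$, one contains at most $8Rw/K\le m/8$ risky actions in expectation.

The new opponent plays the uniform policy outside this window. Inside it, the opponent plays a pure policy $b$, drawn uniformly at the start and redrawn after every risky action. The learner's observations have the same law as before, so its expected total reward is at most $3K/4$.

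By Markov's inequality, with probability at least $3/4$ the window contains at most $m/2$ risky actions. On that event, $[K]$ splits into at most $3+m/2\le m$ intervals on which the opponent's policy is constant. The restricted value is $1$ inside the window and $3/4$ outside, so the benchmark is at least $3K/4+w/4$. In all cases the benchmark is at least $3K/4$. Hence $\mathbb E[\mathrm{ENR}^{(m)}_K]\ge3w/16$. ∎
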